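\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\re}{\mathrm{Re}}
\newcommand{\ii}{\mathrm i}
\newcommand{\eins}{\mathbf 1}
\newcommand{\Ccl}{C_{\mathrm{cl}}}
\newcommand{\Cback}{C^{\leftarrow}}
\newcommand{\kb}[2]{|#1\rangle\langle#2|}

\begin{document}
\title{A No-Cloning Threshold for Starting Communication over Bosonic Arbitrarily Varying Channels with an Eavesdropping Jammer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A jammer who can imitate the sender brings communication to a halt, unless the legitimate parties hold a correlated resource. We ask when they can build such a resource from nothing if the jammer also collects all light that the channel loses. Alice and Bob are connected by one beam-splitter in each direction. The jammer feeds the free input ports, stores the free outputs in a quantum memory, and can react from the next transmission on. Every transmission of every party obeys a limit on its mean photon number, whatever happened before. For a link of transmittivity $\eta$, let $E$ be the sender's limit and $\nu$ the jammer's limit multiplied by $1-\eta$. We prove that, with mixtures of coherent states, Alice can send data to Bob at a positive rate if and only if $\nu<\eta E$ on her link or $\nu<\eta-\frac12$ on Bob's link. The second condition says that the jammer cannot clone Bob's light. It suffices for arbitrarily weak senders and any finite jamming power on Alice's link. The criterion remains exact for arbitrary quantum protocols if Alice's link has $\eta\leq\frac12$ or $\nu\geq\eta E+2\eta-1$. If both links satisfy the no-cloning condition, quantum protocols also generate secret key and entanglement at a positive rate, with no initial key and no authenticated channel. We determine when these rates are positive, not their values.
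\end{abstract}

\section{Introduction}
The Arbitrarily Varying Channel (AVC) \cite{bbt} describes a link whose law is chosen anew in every transmission by a jammer. Its capacity depends on whether sender and receiver share randomness \cite{elimination}. Without this resource it vanishes when the channel is \emph{symmetrizable}, that is, when the jammer can pose as a second sender \cite{ericson,cnPositivity}. For the Gaussian AVC this happens as soon as the jammer is at least as loud as the sender \cite{cnGaussian}. Against a jammer who observes nothing, little is needed to repair the damage: a correlated source suffices \cite{ahlswedeCai,bocheNoetzel}, and so does a reliable feedback path of any positive rate \cite{kosutKliewer}.

In the bosonic AVC, sender and jammer feed the two inputs of a beam-splitter. Its capacity with shared randomness was studied in \cite{nsBosonic} and has been determined against entangled jammers in \cite{snThermal}. N\"otzel and Seitz \cite{ns} (see also \cite{nsEntanglement}) asked how two parties who share nothing can get started on a symmetrizable channel. Their proposal is to transmit one half of a correlated optical state through the jammed link itself. The jammer in \cite{ns} is a sequence of displaced thermal states under an energy limit per transmission. He keeps no system correlated with his own signal, and the second output of the beam-splitter is discarded.

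A jammer who has attached a beam-splitter to a line, however, owns that second output. Whatever correlation is transmitted is then transmitted to him as well. Jammers who listen have been studied on one-way channels \cite{delayed,myopic,bocheCaiCai}. In cryptography, Maurer and Wolf \cite{maurerWolf} showed that a given classical correlation permits authentication when the adversary cannot simulate it. In our situation no correlation is given, and the adversary takes part in creating it. This leads to the following question: \emph{If the jammer controls the whole environment of the links, and is limited only by causality and by his energy per transmission, when can two parties who share nothing start to communicate?}

In this work we show that the answer is set by the no-cloning principle. We consider a forward link $f$ from Alice to Bob and a backward link $b$ from Bob to Alice. Each link has a transmittivity $\eta$, a sender limit $E$ and a jammer limit $P$, and we put $\nu=(1-\eta)P$. The limits bound the mean photon number of each transmission for every state of the emitting party's memory. If Alice and Bob emit mixtures of coherent states, then Alice has a positive rate to Bob if and only if
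\begin{align}\label{eq:criterion}
	\nu_f<\eta_fE_f\qquad\text{or}\qquad\nu_b<\eta_b-\tfrac12 .
\end{align}
The first alternative is the familiar one in which Alice is louder than the jammer. The second is our main result. It involves neither the energies of the senders nor any parameter of the link that carries the message. For arbitrary quantum protocols, \eqref{eq:criterion} is still exact unless $\eta_fE_f\leq\nu_f<\eta_fE_f+2\eta_f-1$, a window which is empty for the $50:50$ beam-splitter of \cite{ns}. We also show that quantum protocols generate secret key and entanglement whenever \eqref{eq:criterion} holds in both directions and one link has $\nu<\eta$.

The line $\nu=\eta-\frac12$ is well known. It is where the thermal attenuator becomes antidegradable \cite{cgh,extendibility}, by means of the Gaussian cloner \cite{cerf}. It also bounds the security of coherent-state key distribution with direct reconciliation against individual attacks \cite{grosshans}. Antidegradability has a general characterization by guessing games with a quantum side channel \cite{bds}. We have to reach this line against adaptive coherent attacks, with no side channel, and with a jammer who overhears every answer that Alice gives.

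Our protocol is a challenge and response. Bob sends random pulses and Alice counts their photons. We exhibit a quantity, known to Bob, which is more strongly correlated with Alice's count than with any bounded observable of the jammer (Lemmas \ref{lem:alice} and \ref{lem:jammer}). Multiplying such quantities over many pulses makes both correlations small but their ratio large, as in an XOR lemma. Alice then answers with a single pulse. The jammer can add to this pulse, but he has to do so before hearing it, and he cannot change the gain with which it arrives. To the best of our knowledge, the sufficiency of the no-cloning condition has not been shown before.

\section{System Model and Result}
\paragraph{System Model}
We write $\hat n$ for the photon number of a mode, $|\alpha\rangle$ for a coherent state and $S_N=\sum_{k\geq0}N^k(N+1)^{-k-1}\kb kk$ for a thermal state. A link is described by numbers $0<\eta<1$, $0<E<\infty$ and $0\leq P<\infty$. It maps the mode $\hat a$ of its sender and the mode $\hat e$ of the jammer to
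\begin{align}\label{eq:bs}
	\hat A=\sqrt\eta\,\hat a+\sqrt{1-\eta}\,\hat e,\qquad \hat J=\sqrt{1-\eta}\,\hat a-\sqrt\eta\,\hat e .
\end{align}
The receiver obtains $\hat A$ and the jammer obtains $\hat J$. We denote the corresponding unitary by $B$ and set
\begin{align}
	\nu:=(1-\eta)P,\qquad G:=\eta/(1-\eta).
\end{align}
Subscripts $f$ and $b$ distinguish the two links. Alice, Bob and the jammer each own a memory, which is a quantum system with separable Hilbert space together with classical registers. The three memories are initially uncorrelated.

\begin{definition}[Emitter]\label{def:emitter}
An emitter with limit $E$ is a quantum channel from a memory to a memory and one mode, such that the mode has mean photon number at most $E$ for every input state. It emits \emph{classical light} if it first obtains a number $\alpha\in\mathbb C$ from a possibly randomized measurement of the memory and then prepares $|\alpha\rangle$.
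\end{definition}

\begin{definition}[Protocol and Jammer]
A protocol has $n$ rounds, each consisting of a transmission over the backward link followed by one over the forward link. In a transmission, the sender of the link applies an emitter with limit $E$ and the jammer applies an emitter with limit $P$. Then \eqref{eq:bs} acts, and the outputs are added to the memories of the receiver and of the jammer. Between transmissions, everybody may process their own memory at will. A jammer is specified by the initial state of his memory and by his operations, all of which may depend on the protocol.
\end{definition}

\begin{remark}
The displaced thermal states of \cite{ns} are emitters, and so are the correlated thermal states and two-mode squeezed vacuum (TMSV) states of which the sender in \cite{ns} keeps one half. Definition \ref{def:emitter} grants the same abilities to the jammer. His signals may depend on, and be entangled with, everything he has sent and received before.
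\end{remark}

\begin{definition}[Capacities]\label{def:capacities}
In an $(n,M,\epsilon)$ code, Alice starts an $n$-round protocol with a message $m\in[M]$, and Bob finally outputs $m$ with probability at least $1-\epsilon$, for every $m$ and every jammer. A number $R\geq0$ is achievable if there are $(n,M_n,\epsilon_n)$ codes with $\epsilon_n\to0$ and $\liminf_n\frac1n\log M_n\geq R$. The supremum of these numbers is $C$. It is $\Ccl$ if Alice and Bob emit only classical light, and $\Cback$ for general codes with messages from Bob to Alice.

The secret key capacity $K$ and the entanglement capacity $Q$ are defined in the same way. For $K$, Alice and Bob output $\kappa_A,\kappa_B\in[M]$, and for every jammer the final state must be within trace distance $\epsilon$ of one in which $\kappa_A=\kappa_B$ is uniform and independent of the jammer's memory. For $Q$, they output quantum systems which for every jammer have fidelity at least $1-\epsilon$ with a fixed maximally entangled state of Schmidt rank $M$.
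\end{definition}

\begin{remark}
Clearly $\Ccl\leq C$, and measuring maximally entangled states shows $Q\leq K$. There is no public side channel, so all discussion has to pass through the jammed links. Since the error bound holds for every message, the jammer may know the message.
\end{remark}

With $(x)_+:=\max\{x,0\}$, our result reads as follows.

\begin{theorem}\label{thm:main}
In the above model the following hold:
\begin{enumerate}
	\item\label{p:zero} Let $\nu_b\geq\eta_b-\frac12$. If $\nu_f\geq\eta_fE_f$, then $\Ccl=0$. If $\nu_f\geq\eta_fE_f+(2\eta_f-1)_+$, then $C=K=Q=0$.
	\item\label{p:loud} If $\nu_f<\eta_fE_f$, then $\Ccl>0$.
	\item\label{p:clone} If $\nu_b<\eta_b-\frac12$, then $\Ccl>0$, for all values of $\eta_f$, $E_f$, $P_f$ and $E_b$.
	\item\label{p:key} Let $C>0$ and $\Cback>0$. If $\nu_f<\eta_f$ or $\nu_b<\eta_b$, then $K\geq Q>0$. Otherwise $K=Q=0$.
\end{enumerate}
\end{theorem}

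\begin{corollary}\label{cor}
\begin{enumerate}
	\item[(a)] $\Ccl>0$ if and only if \eqref{eq:criterion} holds. The same is true of $C$ unless $\eta_fE_f\leq\nu_f<\eta_fE_f+2\eta_f-1$.
	\item[(b)] Let $\nu_f\geq\eta_fE_f+(2\eta_f-1)_+$ and $E_b\geq\frac12$. Then $C$, $K$ and $Q$ are all positive if $\nu_b<\eta_b-\frac12$, and are all zero otherwise.
	\item[(c)] If $\nu<\eta-\frac12$ on both links, then $K\geq Q>0$ for all $E_f,E_b>0$.
\end{enumerate}
\end{corollary}
\begin{proof}
Properties \ref{p:zero}--\ref{p:clone} give (a), and they apply to $\Cback$ when the links are exchanged. In (b), the inequality $\nu_b<\eta_b-\frac12$ implies $\nu_b<\eta_b/2\leq\eta_bE_b$, so that $\Cback>0$. Thus (b) and (c) follow with property \ref{p:key}.
\end{proof}

\begin{remark}
For two identical links, $\Ccl>0$ if and only if $\nu<\max\{\eta E,\eta-\frac12\}$. For example, if $\eta=0.9$ then the threshold is $P=4$ for every $E\leq\frac49$, however small. If both links are $50:50$ and $P_f\geq E_f$, then $C=0$. This does not contradict the positive rate stated in \cite{ns}, where the jammer cannot keep a system correlated with his signal.
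\end{remark}

\begin{remark}\label{rem:peak}
The protocol for property \ref{p:clone} uses coherent states, photon counting and homodyne detection, and no quantum memory. All its pulses satisfy $|\alpha|^2\leq E$ with certainty, except for one announcement per run, which meets Bob's limit in the mean. If $\nu_b<\eta_bE_b$, in particular if $E_b\geq\frac12$, this exception is not needed. The protocol for property \ref{p:key} uses nonclassical light and quantum memory. The threshold $\nu<\eta$ in that property is known for thermal noise and free authenticated discussion \cite{mlg}.
\end{remark}

\begin{remark}
Our rates are very small, and we do not determine the values of the capacities. We leave open whether $C>0$ when $\nu_b\geq\eta_b-\frac12$ and $\nu_f$ lies in the window of Corollary \ref{cor}(a). Our positive results need the energy limit in every transmission. They do not cover a jammer who may distribute a total energy budget over the block.
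\end{remark}

\begin{proof}[Proof of property \eqref{p:zero}]
We extend the symmetrization argument of \cite{ericson,cnGaussian,ns} to interactive protocols. The jammer runs a twin of Alice, which performs exactly her operations on a memory of its own. He connects the twin to the two links as follows. In each of the next two paragraphs we drop the subscript of the link, and $\hat v,\hat v_1,\hat v_2$ are fresh vacuum modes.

\paragraph{Forward Link}
Let $\hat a'$ be the mode emitted by the twin. The jammer injects
\begin{align}
	\hat e=\sqrt G\,\hat a'+\sqrt{1-G}\,\hat v\quad\text{if }G\leq1,\qquad \hat e=\sqrt G\,\hat a'+\sqrt{G-1}\,\hat v^\dagger\quad\text{if }G>1,
\end{align}
and discards $\hat J$. This is an emitter with limit $GE+(G-1)_+$, which is at most $P$ if $\nu\geq\eta E+(2\eta-1)_+$. Bob receives $\sqrt\eta(\hat a+\hat a')$ plus a term containing only $\hat v$ or $\hat v^\dagger$. The channel from $(\hat a,\hat a')$ to Bob is therefore invariant under exchange of its inputs.

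If Alice emits classical light, the jammer knows the amplitude $\alpha'$ chosen by the twin and injects $|\sqrt G\alpha'\rangle$ instead. This requires only $\nu\geq\eta E$. Bob receives $|\sqrt\eta(\alpha+\alpha')\rangle$, which is symmetric in $\alpha$ and $\alpha'$.

\paragraph{Backward Link}
If $\eta\leq\frac12$, the jammer injects vacuum, attenuates $\hat J$ by the factor $G$ and hands the result to the twin. This maps every coherent state $|\alpha\rangle$ to $|\sqrt\eta\alpha\rangle\otimes|\sqrt\eta\alpha\rangle$. If $\eta>\frac12$, he prepares the TMSV state
\begin{align}\label{eq:tmsv}
	\hat e=\sqrt{P_0+1}\,\hat v_1+\sqrt{P_0}\,\hat v_2^\dagger,\qquad \hat R=\sqrt{P_0+1}\,\hat v_2+\sqrt{P_0}\,\hat v_1^\dagger
\end{align}
with $P_0=(\eta-\frac12)/(1-\eta)\leq P$. He injects $\hat e$, applies a two-mode squeezer to $\hat J$ and $\hat R$, and hands $\hat A'=\sqrt G\,\hat J+\sqrt{G-1}\,\hat R^\dagger$ to the twin. Inserting \eqref{eq:bs}, and using $G-1=2P_0$ and $(1-\eta)(P_0+1)=\frac12$, we find
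\begin{align}
	\hat A=\sqrt\eta\,\hat a+\sqrt{\eta-\tfrac12}\,\hat v_2^\dagger+\tfrac1{\sqrt2}\hat v_1,\qquad
	\hat A'=\sqrt\eta\,\hat a+\sqrt{\eta-\tfrac12}\,\hat v_2^\dagger-\tfrac1{\sqrt2}\hat v_1 .
\end{align}
The vacuum is invariant under $\hat v_1\mapsto-\hat v_1$. In both cases, the channel from Bob to Alice and the twin is thus invariant under exchange of its outputs.

\paragraph{Symmetry}
Every step in the joint evolution of Alice, the twin and Bob now commutes with the exchange of Alice and the twin. Let $p(\cdot|m,m')$ be the distribution of Bob's output when Alice holds $m$ and the twin holds $m'$. It is symmetric in $m$ and $m'$, so
\begin{align}
	\frac1{M^2}\sum_{m,m'}p(m|m,m')=\frac1{2M^2}\sum_{m,m'}\big[p(m|m,m')+p(m'|m,m')\big]\leq\frac12+\frac1{2M}.
\end{align}
Hence $\epsilon\geq\frac14$ whenever $M\geq2$, even for the average error and a jammer who does not know the message. In a key protocol, the output $\kappa_A'$ of the twin belongs to the jammer, and
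\begin{align}\label{eq:key}
	1-\epsilon\leq\Prob(\kappa_A=\kappa_B)=\Prob(\kappa_A'=\kappa_B)\leq\tfrac1M+\epsilon .
\end{align}
Again $\epsilon\geq\frac14$ for $M\geq2$, so that $K=Q=0$.
\end{proof}

\begin{proof}[Proof of property \eqref{p:loud}]
As in \cite{ns}, Alice encodes $s\in\{-1,1\}$ as $|s\sqrt{E_f}\rangle$. Let $Y$ be the result of Bob's homodyne measurement of $(\hat A_f+\hat A_f^\dagger)/2$. Since $|\langle\hat e\rangle|^2\leq\langle\hat e^\dagger\hat e\rangle\leq P_f$, every jammer yields
\begin{align}
	\Ex[sY]\geq\sqrt{\eta_fE_f}-\sqrt{\nu_f}>0,\qquad \Ex[Y^2]\leq\langle\hat A_f^\dagger\hat A_f\rangle+\tfrac12\leq E_f+P_f+\tfrac12 .
\end{align}
Lemma \ref{lem:rate} turns this into $\Ccl>0$.
\end{proof}

\begin{proof}[Proof of property \eqref{p:clone}]
In this proof $\eta,\nu,E,P,G$ without subscript refer to the backward link. The assumption $\nu<\eta-\frac12$ is equivalent to
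\begin{align}\label{eq:assumption}
	2P+1<G .
\end{align}
We construct a protocol for one bit $s\in\{-1,1\}$ to which Lemma \ref{lem:rate} applies.

\paragraph{Advantage in a Single Pulse}
For $N>0$ and $\lambda\in\mathbb R$ we consider the operators
\begin{align}\label{eq:X}
	X_u:=S_N\,e^{-\ii u\eta\lambda\hat n},\qquad u\in\{-1,0,1\},
\end{align}
which have trace norm one. Lemma \ref{lem:alice} gives a lower bound $\beta_A$ on the correlation that Alice can extract from $X_1$. Lemma \ref{lem:jammer} gives an upper bound $\beta_J$ on the factor by which a transmission of $X_{\pm1}$ multiplies the trace norm on the jammer's side. To compare the two, we fix $h>0$, put $\lambda^2=2h/(\eta(1-\eta)N)$ and let $N\to\infty$. Then
\begin{align}
	N\big[1-e^{-\ii\eta\lambda}(1-\eta+\eta e^{\ii\lambda})\big]\to h,\qquad N\eta(1-\eta)(e^{\ii\lambda}-1)^2\to-2h .
\end{align}
The numbers defined in \eqref{eq:cw} and \eqref{eq:rho} therefore satisfy $c\to\frac1{1+h}$, $w\to1-\frac{2h}{1+h}$ and $\rho\to\frac{2hG^2}{2P+1}$. For small $h$ this gives
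\begin{align}
	\lim_{N\to\infty}\beta_A=1-(2P+1)h+O(h^2),\qquad\lim_{N\to\infty}\beta_J=1-\frac{G^2}{2P+1}h+O(h^2).
\end{align}
By \eqref{eq:assumption} we can fix first $h$ and then $N$ such that $\beta_A>\beta_J$. We put $\gamma_A:=(1+\beta_A)/2$ and $\gamma_J:=(1+\beta_J)/2$, and choose an integer $\ell$ so large that
\begin{align}\label{eq:ell}
	2\sqrt{\nu_f}\,\gamma_J^\ell\leq\delta:=\tfrac14\sqrt{\eta_fE_f}\,\gamma_A^\ell .
\end{align}

\paragraph{Bob's Constellation}
The operators $X_{\pm1}$ are not states, and $N$ may be far above Bob's limit. He realizes them by weighting his data. The linear span of $\{\kb\alpha\alpha:|\alpha|^2\leq E\}$ is dense in the trace class. Indeed, if a bounded operator $V$ satisfies $\langle\alpha|V|\alpha\rangle=0$ on this disc, then the power series $\sum_{k,l}\langle k|V|l\rangle\bar\alpha^k\alpha^l/\sqrt{k!\,l!}$ vanishes there, so $V=0$, and the Hahn--Banach theorem applies. Hence there are amplitudes $\alpha_1,\ldots,\alpha_D$ with $|\alpha_i|^2\leq E$ and weights $\omega_u(i)\in\mathbb C$ such that the three operators
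\begin{align}\label{eq:Xprime}
	X_u':=\frac1D\sum_{i=1}^D\omega_u(i)\kb{\alpha_i}{\alpha_i}
\end{align}
are as close to the $X_u$ in trace norm as we wish. The accuracy is fixed below.

\paragraph{Protocol}
Let $\pi$ be the distribution of $\mathbf u=(u_1,\ldots,u_\ell)$ with independent entries equal to $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Alice sends vacuum until the third step.
\begin{enumerate}
	\item \emph{Challenge.} For $t=1,\ldots,\ell$, Bob draws $i_t\in[D]$ uniformly and sends $|\alpha_{i_t}\rangle$. Alice counts $n_t$ photons.
	\item \emph{Announcement.} With probability $q$, Bob draws $\mathbf u\sim\pi$ and announces it as described below. Otherwise he sends vacuum. In either case Alice forms an estimate $\tilde{\mathbf u}$.
	\item \emph{Response.} Alice sends the coherent state with amplitude $s\sqrt{E_f}\exp(\ii\lambda\sum_t\tilde u_tn_t)$.
	\item \emph{Evaluation.} Bob sets $\Omega:=\prod_t\omega_{u_t}(i_t)$ if he made an announcement, and $\Omega:=0$ otherwise. By homodyne detection he measures $(\Omega\hat A_f+\bar\Omega\hat A_f^\dagger)/2$ on the response. The result is $Y$.
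\end{enumerate}
We need that, given that $\mathbf u$ is announced,
\begin{align}\label{eq:announce}
	\Prob(\tilde{\mathbf u}\neq\mathbf u)\leq\gamma_A^\ell/8
\end{align}
for every $\mathbf u$, every jammer and every state of his memory. If $\nu<\eta E$, we take $q=1$ and use the code from property \ref{p:loud} on the backward link. In general, we enumerate the vectors $\mathbf u$ by $\iota(\mathbf u)\in[3^\ell]$ and let Bob send the single pulse $|d\,\iota(\mathbf u)\rangle$. Alice measures $(\hat A+\hat A^\dagger)/2$. Her result deviates from $\sqrt\eta\,d\,\iota(\mathbf u)$ by an amount with second moment at most $\nu+\frac12$. Deciding for the nearest value fails with probability at most $(4\nu+2)/(\eta d^2)$, which gives \eqref{eq:announce} for large $d$. With $q:=\min\{1,E/(3^\ell d)^2\}$, the second step is an emitter of classical light with limit $E$.

\paragraph{Effective Channel}
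Fix a jammer. Suppose that the challenge consists of arbitrary states $\rho_1,\ldots,\rho_\ell$ and that $\mathbf u$ is announced. Let $\mathcal A_{\mathbf u}(\rho_1,\ldots,\rho_\ell)$ be the expectation of $\exp(\ii\lambda\sum_t\tilde u_tn_t)$. Let $Z_{\mathbf u}(\rho_1,\ldots,\rho_\ell)$ be the state of the jammer's memory just before he emits the mode $\hat e$ that meets the response.

The expectation of this $\hat e$ is an affine function of the state of his memory, of modulus at most $\sqrt{P_f}$. Treating its real and imaginary parts separately, we can write it as $\tr[HZ_{\mathbf u}]$ with an operator $H$ of norm $\|H\|\leq2\sqrt{P_f}$. By \eqref{eq:bs}, the expectation of $\hat A_f$ is
\begin{align}\label{eq:L}
	\mathcal L_{\mathbf u}=s\sqrt{\eta_fE_f}\,\mathcal A_{\mathbf u}+\sqrt{1-\eta_f}\,\tr[HZ_{\mathbf u}].
\end{align}
Both $\mathcal A_{\mathbf u}$ and $Z_{\mathbf u}$ arise from a quantum channel applied to $\rho_1\otimes\cdots\otimes\rho_\ell$. They extend multilinearly to trace-class arguments, and the modulus of $\mathcal L_{\mathbf u}$ is at most $\sqrt{\eta_fE_f}+2\sqrt{\nu_f}$ times the product of the trace norms of its arguments. Averaging over $i_1,\ldots,i_\ell$ and using \eqref{eq:Xprime}, we obtain
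\begin{align}\label{eq:EY}
	\Ex[Y]=q\,\re\sum_{\mathbf u}\pi(\mathbf u)\,\mathcal L_{\mathbf u}(X'_{u_1},\ldots,X'_{u_\ell}).
\end{align}
The bound on $\mathcal L_{\mathbf u}$ does not depend on the jammer. We can therefore fix the accuracy in \eqref{eq:Xprime} so that, for every jammer, replacing all $X'_u$ by $X_u$ changes the sum in \eqref{eq:EY} by at most $\delta$. It remains to estimate the two terms of \eqref{eq:L} at $X_{\mathbf u}:=(X_{u_1},\ldots,X_{u_\ell})$.

\paragraph{The Jammer's Term}
Before the response, Alice sends only vacuum. Tracing out what she and Bob receive, each challenge pulse thus acts on the jammer's memory by a linear map. For $u_t=\pm1$ this is the map of Lemma \ref{lem:jammer}, which multiplies the trace norm by at most $\beta_J$. All other steps are quantum channels on his memory and do not increase the trace norm. These are the pulses with $u_t=0$, the idle forward transmissions, the announcement of the fixed $\mathbf u$ and his own processing. Hence $\|Z_{\mathbf u}(X_{\mathbf u})\|_1\leq\prod_t\beta_J^{|u_t|}$, and by \eqref{eq:ell}
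\begin{align}\label{eq:jterm}
	\sqrt{1-\eta_f}\sum_{\mathbf u}\pi(\mathbf u)\,\big|\tr[HZ_{\mathbf u}(X_{\mathbf u})]\big|\leq2\sqrt{\nu_f}\,\gamma_J^\ell\leq\delta .
\end{align}

\paragraph{Alice's Term}
We consider an auxiliary experiment with the same jammer. In it, the challenge consists of number states $|k_t\rangle$, with the $k_t$ drawn independently from the photon number distribution of $S_N$, and afterwards an independent $\mathbf u\sim\pi$ is announced. The jammer's emitters obey their limits here too, since they do so for every input. By \eqref{eq:X},
\begin{align}
	\sum_{\mathbf u}\pi(\mathbf u)\mathcal A_{\mathbf u}(X_{\mathbf u})=\Ex\exp\Big(\ii\lambda\sum_t(\tilde u_tn_t-\eta u_tk_t)\Big).
\end{align}
By \eqref{eq:announce}, replacing $\tilde{\mathbf u}$ with $\mathbf u$ changes the right side by at most $\gamma_A^\ell/4$. Put $\Delta_t:=\lambda(n_t-\eta k_t)$. Since $\mathbf u$ is drawn after the challenge, it is independent of $\Delta_1,\ldots,\Delta_\ell$, and
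\begin{align}\label{eq:product}
	\Ex\exp\Big(\ii\sum_tu_t\Delta_t\Big)=\Ex\prod_{t=1}^\ell\frac{1+\cos\Delta_t}2 .
\end{align}
Conditioned on $(k_j,n_j)_{j<t}$, the jammer's $t$-th mode has mean photon number at most $P$ and is independent of $k_t$. By Lemma \ref{lem:alice}, the conditional expectation of the $t$-th factor is at least $\gamma_A$. All factors are non-negative, which is the purpose of the announcement. We may therefore remove them one by one, starting from the last, and \eqref{eq:product} is at least $\gamma_A^\ell$. It follows that
\begin{align}\label{eq:aterm}
	\sqrt{\eta_fE_f}\;\re\sum_{\mathbf u}\pi(\mathbf u)\mathcal A_{\mathbf u}(X_{\mathbf u})\geq\tfrac34\sqrt{\eta_fE_f}\,\gamma_A^\ell=3\delta .
\end{align}

Combining \eqref{eq:L}, \eqref{eq:EY}, \eqref{eq:jterm} and \eqref{eq:aterm}, we have for both values of $s$ and every jammer
\begin{align}
	\Ex[sY]\geq q(3\delta-\delta-\delta)=q\delta>0,\qquad\Ex[Y^2]\leq\big(E_f+P_f+\tfrac12\big)\max_{u,i}|\omega_u(i)|^{2\ell}.
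\end{align}
Lemma \ref{lem:rate} now shows $\Ccl>0$.
\end{proof}

\begin{proof}[Proof of property \eqref{p:key}]
Assume first that one of the links has $\nu<\eta$. Its sender transmits $n$ halves of the state in Lemma \ref{lem:filter} and keeps the qubits. Its receiver applies the filter of that lemma to each pulse, and after the last pulse reports where the filter succeeded. They apply Lemma \ref{lem:distill} to the $n'$ resulting qubit pairs.

Suppose for the moment that all classical messages arrive correctly. A Bell measurement of the $t$-th pair commutes with all later transmissions, so we can compute its statistics as if it took place immediately. Let $D_t=0$ if the filter fails, $D_t=1$ if it succeeds and the Bell outcome is $\Phi$, and $D_t=-1$ otherwise. Lemma \ref{lem:filter} gives $\Ex[D_t|D_1,\ldots,D_{t-1}]\geq\delta_0$. By Azuma's inequality, $\sum_tD_t\geq\delta_0n/2$ with probability tending to one, uniformly in the jammer. In that event $n'\geq\delta_0n/2$, and at least $(\frac12+\frac{\delta_0}4)n'$ outcomes equal $\Phi$. Lemma \ref{lem:distill} thus yields a number of copies of $\Phi$ proportional to $n$, with fidelity tending to one.

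The discussion consists of a bounded number of messages of $O(n)$ bits. Since $C>0$ and $\Cback>0$, they can be sent in $O(n)$ rounds by codes that start from fresh registers and do not touch the stored qubits. By Definition \ref{def:capacities}, their error probability vanishes for every message and every state of the jammer's memory. The real protocol coincides with the one just analyzed unless a decoding error occurs. Hence $Q>0$.

Now let $\nu\geq\eta$ on both links. The jammer can then break all entanglement, which excludes secret key \cite{curty}. Explicitly, on each link he uses \eqref{eq:tmsv} with $P_0=G\leq P$. This gives
\begin{align}
	\hat A=\sqrt\eta\,(\hat a+\hat v_2^\dagger)+\hat v_1,\qquad(\hat J+\hat R^\dagger)/\sqrt{1-\eta}=\hat a+\hat v_2^\dagger .
\end{align}
He measures the normal operator on the right. This is a heterodyne measurement of $\hat a$, and for outcome $\beta$ it leaves the receiver with $|\sqrt\eta\beta\rangle$. Conditioned on all his outcomes, the memories of Alice and Bob are in a product state, so $\kappa_A$ and $\kappa_B$ are conditionally independent. The jammer draws $\kappa_A'$ from the conditional distribution of $\kappa_A$. Then \eqref{eq:key} holds, and $K=Q=0$.
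\end{proof}

\section{Appendix}
We collect the five lemmas used above. The first converts a bias into a rate.

\begin{lemma}\label{lem:rate}
Consider a protocol of fixed length with classical light, in which Alice holds $s\in\{-1,1\}$ and Bob obtains a real number $Y$. If there are $\mu>0$ and $\Gamma<\infty$ with $\Ex[sY]\geq\mu$ and $\Ex[Y^2]\leq\Gamma$ for both $s$ and every jammer, then $\Ccl>0$.
\end{lemma}
\begin{proof}
Let $T=2\Gamma/\mu$, and let $Y'$ be $Y$ clipped to $[-T,T]$. Then $\Ex|Y-Y'|\leq\Gamma/T=\mu/2$. Bob guesses $1$ with probability $(1+Y'/T)/2$ and $-1$ otherwise. He is right with probability at least $\frac12+\frac\mu{4T}$.

Now repeat the protocol with fresh registers. Conditioned on all records of earlier runs, the jammer's memory is in some state, from which he continues as an admissible jammer. The bound therefore holds conditionally in every run. By Azuma's inequality, a majority vote over a fixed number of runs transmits a bit with conditional error probability at most $0.1$. By the same inequality, among $n$ such bits at most $0.15n$ are wrong, except with exponentially small probability. Binary codes of positive rate and minimum distance above $0.3n$ exist by the Gilbert--Varshamov bound.
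\end{proof}

The next two lemmas concern a single link and the operators $X_u$ of \eqref{eq:X}.

\begin{lemma}\label{lem:alice}
Let the input be $|k\rangle$, with $k$ drawn from the photon number distribution of $S_N$. Let the jammer's mode be in an independent state $\sigma$ with $\tr[\sigma\hat n]\leq P$, and let $n$ be the photon count of $\hat A$. Then
\begin{align}
	\Ex\cos\big(\lambda(n-\eta k)\big)\geq\beta_A:=1-|1-c|-P|1-w|,
\end{align}
where
\begin{align}\label{eq:cw}
\begin{split}
	c&:=\big[N+1-Ne^{-\ii\eta\lambda}(1-\eta+\eta e^{\ii\lambda})\big]^{-1},\\
	w&:=\eta+(1-\eta)e^{\ii\lambda}+cNe^{-\ii\eta\lambda}\eta(1-\eta)(e^{\ii\lambda}-1)^2 .
\end{split}
\end{align}
\end{lemma}
\begin{proof}
We have $\Ex\,e^{\ii\lambda(n-\eta k)}=\tr[\sigma W]$, where $W:=\tr_a[(X_1\otimes\eins)e^{\ii\lambda\hat A^\dagger\hat A}]$ has norm at most one. Write $X_1=z^{\hat n}/(N+1)$ with $z=Ne^{-\ii\eta\lambda}/(N+1)$, and use the unnormalized coherent vectors $|\alpha):=e^{|\alpha|^2/2}|\alpha\rangle$. They satisfy $(\alpha'|\alpha)=e^{\bar\alpha'\alpha}$ and $z^{\hat n}|\alpha)=|z\alpha)$. The unitary $e^{\ii\lambda\hat A^\dagger\hat A}$ acts on a pair of coherent amplitudes by the symmetric matrix $T$ with
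\begin{align}
	T_{11}=1-\eta+\eta e^{\ii\lambda},\qquad T_{22}=\eta+(1-\eta)e^{\ii\lambda},\qquad T_{12}=\sqrt{\eta(1-\eta)}\,(e^{\ii\lambda}-1).
\end{align}
Since $|zT_{11}|<1$, a Gaussian integral gives
\begin{align}
	(\beta'|W|\beta)&=\frac1{N+1}\int\frac{d^2\alpha}\pi\exp\Big(-(1-zT_{11})|\alpha|^2+T_{12}\bar\alpha\beta+zT_{12}\bar\beta'\alpha+T_{22}\bar\beta'\beta\Big)\\
	&=\frac1{(N+1)(1-zT_{11})}\exp\Big(\Big[T_{22}+\frac{zT_{12}^2}{1-zT_{11}}\Big]\bar\beta'\beta\Big)=c\,e^{w\bar\beta'\beta}.
\end{align}
Thus $W=c\,w^{\hat n}$. From $\|W\|\leq1$ and $c\neq0$ we get $|c|\leq1$ and $|w|\leq1$. Hence $|1-cw^j|\leq|1-c|+j|1-w|$ for all integers $j\geq0$. Averaging over the photon number $j$ of $\sigma$ proves the claim.
\end{proof}

The following bound is where no-cloning enters: phase information that survives between sender and receiver limits what the jammer can learn about the photon number. We need it for operators that are not Hermitian, so that it can be iterated.

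\begin{lemma}\label{lem:jammer}
Let $\Lambda$ be an emitter with limit $P$. For every trace-class operator $Z$ on its input,
\begin{align}
	\big\|\tr_A\big[B(X_{\pm1}\otimes\Lambda(Z))B^\dagger\big]\big\|_1\leq\beta_J\|Z\|_1,
\end{align}
where
\begin{align}\label{eq:rho}
	\beta_J:=\sqrt{\frac{1+\rho}{1+2\rho}},\qquad\rho:=\frac{4\eta N(N+1)\sin^2(\eta\lambda/2)}{(1-\eta+2\nu)N+1+\nu}.
\end{align}
\end{lemma}
\begin{proof}
We replace $\Lambda$ by a Stinespring isometry and give the dilating system to the jammer, which can only increase the left side. By the singular value decomposition of $Z$, it then suffices to treat $\Lambda(Z)=\kb\psi\varphi$. Here $\psi$ and $\varphi$ are unit vectors of the mode $\hat e$ and a memory $R$, each with mean photon number at most $P$.

Introduce an auxiliary mode $\hat b$ and the TMSV vectors
\begin{align}
	|\Psi_\theta\rangle:=\sum_{k\geq0}\langle k|S_N|k\rangle^{1/2}e^{\ii\theta k}|k\rangle_a|k\rangle_b .
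\end{align}
For $\theta=\pm\eta\lambda/2$ we have $X_{\pm1}=\tr_b\kb{\Psi_{-\theta}}{\Psi_\theta}$. The trace norm in question is therefore the supremum, over unitaries $V$ on $JR$, of
\begin{align}
	F:=|\langle\xi|\xi'\rangle|,\qquad\xi:=B(\Psi_\theta\otimes\varphi),\qquad\xi':=VB(\Psi_{-\theta}\otimes\psi).
\end{align}
We distinguish $\xi$ from $\xi'$ by the symmetric operator $O:=(\hat A\hat b-\hat A^\dagger\hat b^\dagger)/2\ii$, which commutes with $V$. In $\Psi_\theta$,
\begin{align}
	\langle\hat a\hat b\rangle=e^{\ii\theta}\sqrt{N(N+1)},\qquad\langle\hat a^2\hat b^2\rangle=2e^{2\ii\theta}N(N+1),\qquad\langle\hat n_a\hat n_b\rangle=2N^2+N,
\end{align}
and every monomial that changes $\hat n_a-\hat n_b$ has expectation zero. With $\nu':=(1-\eta)\langle\varphi|\hat n_e|\varphi\rangle\leq\nu$, the moments of $\xi$ are thus
\begin{align}
	\langle\hat A\hat b\rangle&=e^{\ii\theta}\sqrt{\eta N(N+1)},&\langle\hat A^2\hat b^2\rangle&=2e^{2\ii\theta}\eta N(N+1),\\
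	\langle\hat n_A\rangle&=\eta N+\nu',&\langle\hat n_A\hat n_b\rangle&=\eta(2N^2+N)+\nu'N .
\end{align}
In particular, $\xi$ is in the domain of $O$, and the mean of $O$ is $x:=\sqrt{\eta N(N+1)}\sin\theta$. Moreover,
\begin{align}
	4\|O\xi\|^2&=2\langle\hat n_A\hat n_b\rangle+\langle\hat n_A\rangle+N+1-2\,\re\langle\hat A^2\hat b^2\rangle\\
	&=(1-\eta+2\nu')N+1+\nu'+8x^2 .
\end{align}
The variance of $O$ in $\xi$ is hence at most $y+x^2$, where $y:=[(1-\eta+2\nu)N+1+\nu]/4$. In $\xi'$ the mean is $-x$, and the variance obeys the same bound.

We conclude with an overlap inequality that can be found in \cite{fleming}. Since $O$ is symmetric,
\begin{align}
	2x\langle\xi|\xi'\rangle=\langle\xi|(O+x)\xi'\rangle-\langle(O-x)\xi|\xi'\rangle .
\end{align}
The vector $(O+x)\xi'$ is orthogonal to $\xi'$, and $(O-x)\xi$ is orthogonal to $\xi$. Each term on the right therefore has modulus at most $\sqrt{y+x^2}\sqrt{1-F^2}$. This gives $x^2F^2\leq(y+x^2)(1-F^2)$. Since $\rho=x^2/y$, it follows that $F\leq\beta_J$.
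\end{proof}

The last two lemmas serve property \ref{p:key}. Let $\Phi$ be the projector onto $(|00\rangle+|11\rangle)/\sqrt2$. The filter below is obtained by decomposing an entanglement witness of Hillery--Zubairy type \cite{hillery}. It does not depend on the jammer's state.

\begin{lemma}\label{lem:filter}
Let $\nu<\eta$ and $p=\min\{E,\frac12\}$. Let the sender transmit the first part of $\sqrt{1-p}\,|0\rangle|0\rangle+\sqrt p\,|1\rangle|1\rangle$ and keep the second as a qubit. There are $\delta_0>0$ and an operation of the receiver, which either fails or outputs a qubit, such that the subnormalized two-qubit state $\tau$ upon success satisfies $\tr[(2\Phi-\eins)\tau]\geq\delta_0$ for every independent jammer state of mean photon number at most $P$.
\end{lemma}
\begin{proof}
Let $g:=\sqrt{\eta(1-p)/p}$ and $F_k:=g\kb0k+\sqrt{k+1}\,\kb1{k+1}$ for $0\leq k<L$. Since $\sum_kF_k^\dagger F_k\leq(g^2+L)\eins$, the operators $F_k/\sqrt{g^2+L}$ can serve as the Kraus operators for success. Let $\Pi$ project onto fewer than $L$ photons. Using $2\Phi-\eins=\kb{00}{11}+\kb{11}{00}-\kb{01}{01}-\kb{10}{10}$, we find
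\begin{align}
	(g^2+L)\,\tr[(2\Phi-\eins)\tau]\geq2g\,\re\big\langle\Pi\hat A\otimes\kb01\big\rangle-g^2\big\langle\eins\otimes\kb11\big\rangle-\big\langle\hat n_A\otimes\kb00\big\rangle .
\end{align}
The second expectation equals $p$, and the third is at most $(1-p)\nu$. Without $\Pi$, the first equals $\sqrt{\eta p(1-p)}$, because the state of the kept qubit is diagonal. By the Cauchy--Schwarz and Markov inequalities, $\Pi$ changes it by at most $\langle\hat n_A\rangle/\sqrt L\leq2/\sqrt L$. The right side is therefore at least $(1-p)(\eta-\nu)-4g/\sqrt L$, which is positive for large $L$.
\end{proof}

The final lemma is standard entanglement distillation \cite{bbpssw,bdsw} for correlated errors, as in \cite{gottesmanLo}. We include the argument in order to account for the communication.

\begin{lemma}\label{lem:distill}
For every $\gamma>0$ there are $R>0$ and protocols on $n$ qubit pairs, using local operations and a bounded number of classical messages of $O(n)$ bits, with the following property. If a Bell measurement of the input would, with probability $p$, give at least $(\frac12+\gamma)n$ outcomes $\Phi$, then the output has fidelity at least $p-o(1)$ with $\lfloor Rn\rfloor$ copies of $\Phi$, uniformly in the input.
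\end{lemma}
\begin{proof}
The parties twirl each pair independently, which costs a constant number of bits per pair \cite{bdsw}. This makes the state Bell diagonal and preserves the distribution of the number of outcomes $\Phi$. It thus suffices to treat a fixed string of Bell states in which $\Phi$ has frequency at least $\frac12+\gamma$.

The recurrence step of \cite{bbpssw} twirls two independent pairs of fidelity $F\geq\frac12$ and, with probability at least $\frac12$, turns them into one pair of fidelity
\begin{align}
	\frac{F^2+\frac19(1-F)^2}{F^2+\frac23F(1-F)+\frac59(1-F)^2}.
\end{align}
This is continuous in $F$ and exceeds $F$ on $(\frac12,1)$. By iteration we obtain a number $k$ and a protocol on $k$ pairs that turns i.i.d.\ pairs of any fidelity in $[\frac12+\gamma,1]$ into one pair of fidelity at least $0.99$. If no pair survives, it outputs the maximally mixed state. It maps strings of Bell states to mixtures of Bell states.

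The parties permute the $n$ pairs at random and apply this protocol to consecutive groups of $k$. Up to $O(k^2/n)$ in total variation, the entries of any two groups are i.i.d.\ with the empirical distribution of the string. By Chebyshev's inequality, with probability $1-o(1)$ at most a fraction $0.02$ of the output pairs differ from $\Phi$. There are only $4^n$ strings. By Hoeffding's inequality and a union bound, as in \cite{elimination}, the same is then true when the permutation is drawn from a suitable fixed list of $n^2$ permutations, whose index costs $O(\log n)$ bits.

Finally, there are quantum codes of the Calderbank--Shor type that correct errors on any fraction $0.02$ of the positions and have asymptotic rate $1-2h_2(0.04)>0$, where $h_2$ is the binary entropy \cite{calderbankShor}. Both parties measure the syndrome of such a code, and one sends the result to the other. The difference of the syndromes identifies the error, which is corrected before decoding \cite{bdsw,gottesmanLo}.
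\end{proof}

\end{document}
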